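\documentclass[aps,prl,reprint,10pt]{revtex4-1}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Direct Entanglement Estimation from a Constant Number of Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show how to certify the amount of entanglement produced by an experiment, using single-qubit measurements with feed-forward. The target can be any pure state of $n$ qubits. If it has $\Omega(n)$ ebits across some cut, then a \emph{constant} number of copies certify that the state in the lab has $\Omega(n)$ distillable ebits across almost every balanced cut, and the test tolerates a \emph{constant} infidelity. For a target with $\gamma$ ebits per qubit, the number of copies scales as $1/\gamma$ and the tolerance as $\gamma$, up to logarithms. Both scalings are optimal, even for joint measurements. The method also gives volume-law coefficients to any constant accuracy, and certifies that an implementation of an arbitrary unitary has nearly maximal quantum capacity.
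\end{abstract}

\maketitle

Many experiments now aim to entangle a large number of qubits, and are judged by how much entanglement they produce. This quantity is hard to measure. Witnesses with few terms are available for special families of states \cite{GT}. For a general target, the usual approach is to estimate the fidelity first and convert it into a bound on entanglement (see, e.g., \cite{Shaw}). Direct fidelity estimation \cite{FL,dSLP} does this with single-qubit measurements on $O(d)$ copies, where $d=2^n$. Flammia and Liu asked whether an entanglement measure could instead be estimated and bounded directly \cite{FL}.

Fidelity tests have since improved a great deal. For arbitrary targets, $o(d)$ copies are now known to suffice with Pauli measurements \cite{ADLY}. Almost all targets can be certified efficiently \cite{HPS}, and even with constant robustness \cite{CLSW,CLS}, but those results need not apply to a given structured state. Gupta, He and O'Donnell \cite{GHO} gave an adaptive test for every pure state (see also \cite{LZ}). It uses $O(n)$ copies, and is guaranteed to accept only when the infidelity is $O(1/n)$. For a general target, then, a larger device must also be more accurate before its entanglement can be confirmed.

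Here we remove this dependence on $n$ by bypassing the fidelity. Let $\rho=\ket\psi\bra\psi$ be a known pure state of $n\ge2$ qubits. We receive independent copies of an arbitrary state $\sigma$, and write $F=\Tr(\rho\sigma)$. We may measure one qubit at a time, in a basis that depends on earlier outcomes from the same copy. A \emph{balanced cut} divides the qubits into sets $A$ and $B$ with $\abs B=b=\lceil n/2\rceil$. We write $\bar E_D$ and $\bar E_F$ for the distillable entanglement and the entanglement of formation, averaged over balanced cuts. For the target, both equal the mean entanglement entropy $\bar E(\rho)$. Logarithms are in base 2.

\begin{theorem}
\label{thm-main}
There is a universal constant $c_0>0$ with the following property. Let $\rho$ be any pure state with $\bar E(\rho)\ge\gamma b>0$, let $L=\log(2/\gamma)$, and let $0<\beta\le1/3$. There is a test that makes single-qubit measurements on $O(\gamma^{-1}L^2\log(1/\beta))$ copies of $\sigma$ and, with probability at least $1-\beta$,
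\begin{enumerate}
\item[(i)] accepts if $1-F\le c_0\gamma/L^2$;
\item[(ii)] rejects if $\bar E_D(\sigma)<\gamma b/(120L)$.
\end{enumerate}
\end{theorem}

The average $\bar E(\rho)$ is at least half the entanglement across the most entangled cut. Hence $\gamma$ is a constant whenever the target has $\Omega(n)$ ebits across even one cut. In that case the test certifies $\Omega(n)$ ebits across all but an exponentially small fraction of balanced cuts \cite{appendix}. We also show that the loss in (ii) disappears if one asks for the entanglement per qubit of a sparse random subsystem, and we extend the method to channels.

Our test builds on that of Ref.~\cite{GHO}, which measures a prefix of the qubits and then uses the remaining ones to predict the state of a single qubit. Conditional states of a few qubits have also been used to study measurement-induced entanglement \cite{GA,McG}, and to detect localizable entanglement from a constant number of copies \cite{Du}. Noise-tolerant certification of extensive entanglement is known for many Bell pairs \cite{AFY}. The new step here is to show that the conditional states of \emph{one} qubit control the entropy and the extensive entanglement of the whole system, whatever the target.

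\paragraph{Entanglement Estimation.}
We use the fact that any two orthogonal pure states can be distinguished perfectly by single-qubit measurements with feed-forward \cite{Walgate,appendix}. One round of our method consumes one copy of $\sigma$.
\begin{enumerate}
\item Put the qubits in a uniformly random order, and choose $k\in\{1,\ldots,n\}$ uniformly. Call the $k$th qubit the \emph{probe}, and the later qubits the \emph{helpers}.
\item Measure each of the first $k-1$ qubits in an independent, uniformly random Pauli basis. Let $x$ denote the bases and outcomes. If $x$ is impossible for $\rho$, record $\tau=0$ and declare failure. Otherwise write the conditional target state in Schmidt form,
\begin{equation}
\ket{\psi_x}=c\ket0\ket{\alpha_0}+s\ket1\ket{\alpha_1},\quad c\ge s\ge0,
\end{equation}
where the first factor is the probe. Record its tangle $\tau=4c^2s^2$.
\item If $s=0$, predict that the probe is in state $\ket0$. Otherwise make one of two checks. With probability $3/5$, measure the helpers so as to distinguish $\ket{\alpha_0}$ from $\ket{\alpha_1}$, and on outcome $j$ predict $\ket j$. With probability $2/5$, distinguish the states $\ket{\alpha_\pm}=(\ket{\alpha_0}\pm\ket{\alpha_1})/\sqrt2$, and on outcome $\pm$ predict $c\ket0\pm s\ket1$.
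\item Measure the probe in a basis containing the predicted state. Declare failure if the prediction is wrong.
\end{enumerate}

Let $\delta$ be the probability of failure, and let $T$ be the mean of $\tau$ over rounds with $k\le b$. Both are averages of numbers in $[0,1]$, so the cost of estimating them does not depend on $n$. The target never fails a round, and therefore
\begin{equation}
\label{eqn-complete}
\delta\le1-F.
\end{equation}

These two numbers bound the entanglement of $\sigma$ from both sides. Let $h$ be the binary entropy. Put $h_4(y)=h(y)+y\log3$ for $y\le3/4$, and $h_4(y)=2$ for larger $y$. Let $g(\tau)=h\bigl((1-\sqrt{1-\tau})/2\bigr)$ be the entropy of a qubit with tangle $\tau$. Define $T_\pm$ by $\sqrt{T_\pm}=\sqrt T\pm\sqrt{40\delta}$, with the right-hand side truncated to $[0,1]$.

\begin{theorem}
\label{thm-bounds}
For every pure $\rho$ and every $\sigma$,
\begin{gather}
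S(\sigma)\le n\,h_4(5\delta),\label{eqn-entropy}\\
\frac{b\,T_-}{7}-n\,h_4(5\delta)\le\bar E_D(\sigma)\le\bar E_F(\sigma)\le b\,g(T_+).\label{eqn-sandwich}
\end{gather}
\end{theorem}

The proof runs as follows (details in \cite{appendix}). If the helpers can steer the probe in two ways, then the probe is nearly uncorrelated with the environment. The entropy of $\sigma$ is exactly the information that the environment has about the full Pauli record. Summing over the position of the probe therefore gives \eref{eqn-entropy}.

For \eref{eqn-sandwich}, divide the helpers into two groups. If the probe is entangled with the helpers, then one of the groups must have information about the outcome of a random Pauli measurement on it. Now let $A$ be the last $n-b$ qubits in the order. When $k\le b$, this is a random set containing at least half of the helpers. So each of the first $b$ measurements, on average, gives $A$ an amount of information proportional to the tangle. The total cannot exceed the entropy of $A$.

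Since $g(\tau)\le\tau\log(2/\tau)$, the two sides of \eref{eqn-sandwich} differ by a factor $O(\log(2/T))$ when $\delta$ is small compared with $T/\log(2/T)$. Applying the upper bound to $\rho$ and the lower bound to $\sigma$ gives Theorem~\ref{thm-main}.

The classical work in a round consists of computing $O(n)$ expectation values of product operators in the target, as in Ref.~\cite{GHO}. This is efficient for matrix product states, for instance. Theorem~\ref{thm-bounds} remains true whichever bases are used on the helpers. A poor choice raises $\delta$, but cannot produce a false certificate.

\paragraph{Example: GHZ states and code states.}
Every qubit of a GHZ state is maximally mixed, so a measure based on unconditional tangles \cite{MW} assigns it the maximum value. Yet it has just one ebit across each cut. In our method $\tau$ drops to zero once any qubit is measured in the computational basis. Its mean at position $k\le b$ is $(2/3)^{k-1}$, so $bT\le3$, which is the right order of magnitude.

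Now suppose that every set of $qn$ qubits of $\rho$ is maximally mixed, as in a state of a good nondegenerate code. Then $\tau=1$ for all $k\le qn$, so $T$ is a constant. No observable on $qn$ qubits can tell such a state from white noise, but a constant number of rounds certify $\Omega(n)$ ebits.

\paragraph{Volume laws.}
A random cut separates many neighboring qubits, so $\bar E$ counts short-range entanglement too. We can exclude this contribution, and also remove the constant-factor loss in \eref{eqn-sandwich}.

Fix a partition into $m$ blocks of $\ell$ qubits each, such as cubes in a lattice. Let $e_D(u)$ and $e_F(u)$ be the mean entanglement between $u$ random blocks of $\sigma$ and the rest, divided by $u\ell$. Under an area law these densities vanish as $\ell$ grows. Under a volume law they give its coefficient.

We run the same rounds, but order the blocks at random and keep the qubits of each block together. We also record the entropy per qubit of the target on the probe's block, conditioned on the outcomes from earlier blocks (or zero, if these are impossible for $\rho$). Let $\Phi_v$ be the mean of this number over rounds in which the probe lies in the first $v$ blocks. Define
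\begin{equation}
\begin{split}
w(y)&=2y+(1+y)\log(1+y)-y\log y,\\
\eta_v&=w\bigl(3^\ell\ell\sqrt{5\delta m/v}\bigr).
\end{split}
\end{equation}

\begin{theorem}
\label{thm-volume}
For every pure $\rho$, every $\sigma$, and all positive integers $u,v$ with $u+v\le m$,
\begin{align}
e_F(u)&\le\Phi_u+\eta_u,\label{eqn-vol-up}\\
e_D(u)&\ge\Phi_v-\eta_v-w\bigl(3^\ell\sqrt{\ell u/v}\bigr)-\frac mu h_4(5\delta).\label{eqn-vol-low}
\end{align}
\end{theorem}

To interpret this, fix $\ell$ and $\varepsilon$, and let $n$ be large. Choose a constant $\kappa<1$ with $w(3^\ell\sqrt{\ell\kappa})\le\varepsilon$. Put $v_0=\lfloor m/2\rfloor$ and $v_{j+1}=\lfloor\kappa v_j\rfloor$ for $0\le j<\lceil1/\varepsilon\rceil$. Each $v_j$ is a constant fraction of $m$, so a constant number of rounds estimate all the $\Phi_{v_j}$. Suppose that $1-F$ is below a small constant depending only on $\ell$ and $\varepsilon$. Two things follow.

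First, the certified value of $e_D(v_1)$ is at least the \emph{target's} entanglement per qubit for $v_0$ blocks, minus $2\varepsilon$. Indeed, \eref{eqn-vol-up} applied to $\rho$ bounds that density by the ideal value of $\Phi_{v_0}$, and the actual value differs from the ideal one by at most $\sqrt{1-F}$.

Second, the differences $\Phi_{v_{j+1}}-\Phi_{v_j}$ sum to at most 1, so one of them is at most $\varepsilon$. At $u=v_{j+1}$ the upper and lower bounds then agree to within $3\varepsilon$. At that subsystem size, the data determine every entanglement measure lying between $E_D$ and $E_F$, to within $3\varepsilon$ per qubit.

\paragraph{Comparison with joint measurements.}
Entangling measurements cannot improve the worst-case scalings in Theorem~\ref{thm-main}, apart from logarithms. For $\gamma\le1/8$ and even $n\ge8$, there is a target with $\bar E(\rho)\ge\gamma b$ that has fidelity $1-4\gamma$ with a product state \cite{appendix}. Any test that accepts this target and rejects all product states needs $\Omega(1/\gamma)$ copies, and cannot tolerate infidelity $4\gamma$.

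Feed-forward, on the other hand, matters a great deal. Ref.~\cite[Sec.~3]{GHO} exhibits a superposition of $2^{\Omega(n)}$ product states that nonadaptive single-qubit measurements cannot tell from a fully separable mixture without $2^{\Omega(n)}$ copies.

\paragraph{Extension to channels.}
Let $U$ be any $n$-qubit unitary, and let $\calE$ be the channel actually implemented. We apply our rounds to the Choi state of $\calE$, with the Choi state of $U$ as the target, in a fixed order that puts the input side first. Each round can then be carried out with one use of $\calE$ on a product input, without ancillas \cite{appendix}. The failure probability is at most $1-F_e$, where $F_e$ is the entanglement fidelity.

Here the marginal on the input side is known to be maximally mixed, so \eref{eqn-entropy} is all we need. It shows that the quantum capacity obeys
\begin{equation}
\label{eqn-capacity}
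Q(\calE)\ge n\,[1-4h_4(5\delta)].
\end{equation}
Thus, for every $\varepsilon>0$, a constant number of uses certify that a device with $F_e$ close enough to 1 transmits at least $(1-\varepsilon)n$ qubits per use. Neither the number of uses nor the required fidelity depends on $n$ or on $U$. Capacity tests based on single-qubit preparations and measurements were known for channels close to the identity \cite{Pfister}. Equation~\eqref{eqn-capacity} covers circuits that scramble their input completely, and does not require undoing them.

\paragraph{Outlook.}
We have shown that extensive entanglement can be certified for every pure target, with a number of copies and a tolerance that are independent of the size of the system.

The results have three limits. First, for states they concern typical cuts, and we have not proved a corresponding bound for a cut specified in advance. Second, the guaranteed tolerance refers to the fidelity of the whole state, and not to a constant error rate per qubit. Third, the constants are modest: when $T=1$, the lower bound in \eref{eqn-sandwich} needs $\delta$ slightly below $10^{-3}$. It would be valuable to improve any of these. Since the helpers can be measured in any way, one natural step is to choose their measurement so that it corrects local errors.

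\begin{thebibliography}{99}
\bibitem{appendix} Complete proofs are given in the appendices.
\end{thebibliography}

\clearpage
\appendix

\section{Measuring the Helpers}

We recall the construction of Ref.~\cite{Walgate}. Let $\ket\alpha$ and $\ket{\alpha'}$ be orthogonal vectors on a list of qubits. Trace out all but the first qubit of $\ket\alpha\bra{\alpha'}$. This leaves a traceless $2\times2$ matrix, which is a complex linear combination of the three Pauli matrices. Measure the first qubit along a Bloch axis perpendicular to both the real and the imaginary part of the coefficient vector. In this basis the matrix has zero diagonal, so for either outcome the two conditional vectors are again orthogonal.

Repeat this on each qubit in turn. At the end the conditional vectors are two scalars whose product is zero. Hence every outcome excludes at least one of the two states.

Each of $\ket{\alpha_0}$, $\ket{\alpha_1}$ and $\ket{\alpha_\pm}$ is obtained by applying a bra to the probe qubit of $\ket{\psi_x}$. So the $2\times2$ matrix needed at each step is a linear function of the target's marginal on the probe and the next helper, given the outcomes so far. This marginal is determined by 16 expectation values of product operators.

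The target passes the first check by construction. It passes the second because
\begin{equation}
\ket{\psi_x}=\frac1{\sqrt2}\sum_\pm\bigl(c\ket0\pm s\ket1\bigr)\ket{\alpha_\pm}.
\end{equation}
The operator $\Omega$ for passing a round therefore satisfies $0\le\Omega\le I$ and $\Omega\ket\psi=\ket\psi$. Hence $\Omega\ge\rho$, which proves \eref{eqn-complete}.

\section{Bounding the Entropy}

Throughout the appendices, $R$ is a system that purifies $\sigma$. We write $M_k$ for the basis and outcome of a random Pauli measurement on the $k$th qubit, so that $x$ is the value of $M_{<k}$. Averages over $x$ are always taken with the probabilities given by $\sigma$.

Fix the order, $k$, and $x$. The probe, the helpers and $R$ are then in a pure state. Let $\delta_x$ be the conditional probability of failure, and put $\epsilon_x=\min\{1,5\delta_x\}$. Let $\sigma_x$ and $\rho_x$ be the actual and ideal conditional states of the probe. Define $\tau'=4\det\sigma_x$, and note that $\tau=4\det\rho_x$. If $x$ is impossible for $\rho$, we set $\rho_x=\ket0\bra0$.

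\begin{lemma}
\label{lem-extract}
Conditioned on $x$,
\begin{gather}
I(M_k:R)\le h_4(\epsilon_x),\label{eqn-leak}\\
\tfrac12\norm{\sigma_x-\rho_x}_1\le\sqrt{\epsilon_x},\qquad
\abs{\sqrt{\tau'}-\sqrt\tau}\le2\sqrt{\epsilon_x}.\label{eqn-close}
\end{gather}
\end{lemma}

\begin{proof}
All three claims are trivial if $\epsilon_x=1$, so we may assume that $x$ is possible for $\rho$. We first construct an isometry on the helpers that outputs an extra qubit, such that the joint state $\omega$ of the probe and this qubit has fidelity at least $1-\epsilon_x$ with $c\ket{00}+s\ket{11}$. If $s=0$, it suffices to append $\ket0$.

For $s>0$ we use the swap isometry from self-testing \cite{MYS}. Write the pure state as $\ket0u_0+\ket1u_1$, where $u_0,u_1$ are vectors on the helpers and $R$. Let $P_0,P_1$ and $Q_+,Q_-$ be the projectors on the helpers for the two checks, and put $O=Q_+-Q_-$. The failure probabilities of the checks are
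\begin{equation}
\begin{split}
p_1&=\norm{P_1u_0}^2+\norm{P_0u_1}^2,\\
p_2&=\sum_\pm\norm{Q_\pm(su_0\mp cu_1)}^2=\norm{su_0-cOu_1}^2.
\end{split}
\end{equation}
Apply the isometry $\ket0\otimes P_0+\ket1\otimes OP_1$. The state becomes
\begin{equation}
\begin{split}
&\ket{00}P_0u_0+\ket{01}OP_1u_0\\
&\quad+\ket{10}P_0u_1+\ket{11}OP_1u_1.
\end{split}
\end{equation}
Its total weight on $\ket{01}$ and $\ket{10}$ is $p_1$. Its component along $s\ket{00}-c\ket{11}$ is
\begin{equation}
(su_0-cOu_1)-(sP_1u_0-cOP_0u_1),
\end{equation}
whose norm is at most $\sqrt{p_2}+\sqrt{p_1}$ by the Cauchy--Schwarz inequality. So the infidelity of $\omega$ is at most $3p_1+2p_2=5\delta_x$, as claimed.

A state of dimension four with infidelity at most $\epsilon_x$ to a pure state has entropy at most $h_4(\epsilon_x)$. Let $R'$ consist of $R$ and the helpers after the isometry. It purifies $\omega$, and $M_k$ is classical, so
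\begin{equation}
I(M_k:R)\le I(M_k:R')\le S(R')=S(\omega).
\end{equation}
This proves \eref{eqn-leak}.

Discarding the extra qubit shows that $\sigma_x$ and $\rho_x$ have fidelity at least $1-\epsilon_x$, which bounds their trace distance. Let their smaller eigenvalues be $\sin^2\theta'$ and $\sin^2\theta$, with $\theta,\theta'\in[0,\pi/4]$. Their fidelity is at most $\cos^2(\theta-\theta')$, by von Neumann's trace inequality. Hence
\begin{equation}
\abs{\sin2\theta'-\sin2\theta}\le2\abs{\sin(\theta-\theta')}\le2\sqrt{\epsilon_x},
\end{equation}
which is the last claim.
\end{proof}

We can now prove \eref{eqn-entropy}. Measuring all $n$ qubits in Pauli bases leaves $R$ in a pure state. So, for any fixed order,
\begin{equation}
\begin{split}
S(\sigma)=S(R)&=I(M_1\cdots M_n:R)\\
&=\sum_{k=1}^nI(M_k:R\,|\,M_{<k}).
\end{split}
\end{equation}
Apply \eref{eqn-leak} to each term. Since $h_4$ is concave and nondecreasing, and the mean of $\epsilon_x$ is at most $5\delta$, we get $S(\sigma)\le nh_4(5\delta)$. This argument works for any distribution over orders.

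\section{From Tangles to Distillable Entanglement}

The next lemma says that an entangled qubit cannot hide its measurement outcomes from both parts of its purification. The proof uses a quantum eraser \cite{EB}.

\begin{lemma}
\label{lem-eraser}
Let a qubit and two systems $P,Q$ be in a pure state. Let $\mathbf r$ be the Bloch vector of the qubit, and let $M$ be the basis and outcome of a random Pauli measurement on it. Then
\begin{equation}
1-\abs{\mathbf r}^2\le5\ln2\,\bigl[I(M:P)+I(M:Q)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
In this proof we measure information in nats, which absorbs the factor $\ln2$. Let $N_j$ be the outcome in the $j$th Pauli basis, so that $I(M:P)=\frac13\sum_jI(N_j:P)$, and likewise for $Q$.

Write the state in the third basis as $\sqrt p\,\ket0\ket{a_0}+\sqrt{1-p}\,\ket1\ket{a_1}$, with unit vectors $\ket{a_0},\ket{a_1}$. If $p$ is 0 or 1, the qubit is pure and there is nothing to prove. Let $f$ be the square root of the fidelity between the marginals of $\ket{a_0}$ and $\ket{a_1}$ on $Q$. By Uhlmann's theorem, some unitary $V$ on $P$ has $\bra{a_1}V\ket{a_0}=f$.

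Measure the spectral projectors $\Pi_y$ of $V$, and let $\mathbf r(y)$ be the conditional Bloch vector of the qubit. Its third component has mean $2p-1$. Its transverse part has mean length
\begin{equation}
2\sqrt{p(1-p)}\sum_y\abs{\bra{a_1}\Pi_y\ket{a_0}}\ge2f\sqrt{p(1-p)}.
\end{equation}
By Jensen's inequality,
\begin{equation}
\label{eqn-erased}
1-\EE\abs{\mathbf r(y)}^2\le4p(1-p)(1-f^2).
\end{equation}

Let $B_0,B_1$ be the Bures distances from the two marginals on $Q$ to their mixture with weights $p,1-p$. Relative entropy is at least the squared Bures distance, and the squared distance between the two marginals is $2(1-f)$. By the Cauchy--Schwarz and triangle inequalities,
\begin{equation}
\begin{split}
I(N_3:Q)&\ge pB_0^2+(1-p)B_1^2\\
&\ge p(1-p)(B_0+B_1)^2\\
&\ge p(1-p)(1-f^2).
\end{split}
\end{equation}
So the left-hand side of \eref{eqn-erased} is at most $4I(N_3:Q)$.

Next, Pinsker's inequality and data processing give $\EE(r_j(y)-r_j)^2\le2I(N_j:P)$ for each $j$. Since $\EE\,\mathbf r(y)=\mathbf r$, it follows that
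\begin{equation}
\EE\abs{\mathbf r(y)}^2-\abs{\mathbf r}^2\le6I(M:P).
\end{equation}
Adding the two bounds gives $1-\abs{\mathbf r}^2\le4I(N_3:Q)+6I(M:P)$. Now average over the three choices of basis, and over the exchange of $P$ and $Q$.
\end{proof}

We now prove \eref{eqn-sandwich}. Let $T'$ be the mean of $\tau'$ over rounds with $k\le b$. The mean of $\epsilon_x$ over these rounds is at most $5\delta n/b\le10\delta$. By \eref{eqn-close} and the triangle inequality in $L^2$,
\begin{equation}
\label{eqn-Tprime}
T_-\le T'\le T_+.
\end{equation}
Let $B$ be the first $b$ qubits in the order, and let $A$ be the rest. This is a uniformly random balanced cut.

\textit{Lower bound.} For $k\le b$, let $B_{>k}$ be the set of helpers in $B$. Apply Lemma~\ref{lem-eraser} to the conditional state, with $P=A$ and $Q=B_{>k}R$. Since $\tau'=1-\abs{\mathbf r}^2$, averaging over $x$ gives
\begin{equation}
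\label{eqn-step}
\begin{split}
\frac{\EE_x\tau'}{5\ln2}\le{}&I(M_k:A\,|\,M_{<k})\\
&+I(M_k:B_{>k}R\,|\,M_{<k}).
\end{split}
\end{equation}
Fix the first $k$ entries of the order. Then $B_{>k}$ and $A$ are uniformly random subsets of the helpers, of sizes $b-k$ and $n-b$. We have $b-k\le n-b$. So, by data processing, replacing $B_{>k}$ by $A$ can only increase the average of the last term over the order.

After this replacement, sum \eref{eqn-step} over $k\le b$ using the chain rule. Averaging over the order gives
\begin{equation}
\begin{split}
\frac{bT'}{5\ln2}&\le\EE\bigl[I(M_{\le b}:A)+I(M_{\le b}:AR)\bigr]\\
&\le\EE\bigl[S(A)+S(B)\bigr],
\end{split}
\end{equation}
where we used $S(AR)=S(B)$.

The hashing inequality \cite{DW} states that the distillable entanglement is at least $\max\{S(A),S(B)\}-S(\sigma)$. In particular, it is at least
\begin{equation}
\label{eqn-J}
J(B)=\tfrac12\bigl[S(A)+S(B)\bigr]-S(\sigma).
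\end{equation}
Since $10\ln2<7$, Eqs.~\eqref{eqn-entropy} and \eqref{eqn-Tprime} give $\EE J\ge bT_-/7-nh_4(5\delta)$.

\textit{Upper bound.} For every cut, $E_D\le E_F\le S(B)$. Expand $S(B)$ by the chain rule, one qubit at a time. Measuring the earlier qubits can only increase each conditional entropy. So $\EE S(B)$ is at most $b$ times the mean of $g(\tau')$ over rounds with $k\le b$.

With $r=\sqrt{1-\tau}$, the derivative of $g$ is $\artanh(r)/(2r\ln2)$. This is positive and decreasing in $\tau$, so $g$ is increasing and concave. Hence $\EE S(B)\le b\,g(T')\le b\,g(T_+)$. This completes the proof of Theorem~\ref{thm-bounds}.

\section{Bounding the Number of Copies}

Here we prove Theorem~\ref{thm-main}. Let $T_0$ be the value of $T$ when $\sigma=\rho$. In that case $\delta=0$, so \eref{eqn-sandwich} gives
\begin{equation}
\gamma\le g(T_0)\le h(T_0/2)\le T_0\log(2/T_0)\le2\sqrt{T_0}.
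\end{equation}
Thus $T_0\ge\gamma^2/4$ and $\log(2/T_0)\le3L$. It follows that $T_0\ge t$, where $t=\gamma/(3L)$.

Put $\delta_0=c_0\gamma/L^2$, so that $\delta_0\le3c_0t$. Run $N$ rounds. Estimate $\delta$ by the observed failure rate. Estimate $T$ by the sample mean of the variable that equals $(n/b)\tau$ if $k\le b$ and zero otherwise. Accept if the first estimate is at most $2\delta_0$ and the second is at least $t/2$.

Both variables lie in $[0,2]$. By the multiplicative Chernoff bound, $N=O(\delta_0^{-1}\log(1/\beta))$ rounds ensure the following with probability $1-\beta$. The test accepts if $\delta\le\delta_0$ and $T\ge3t/4$. It rejects if $\delta>3\delta_0$ or $T<t/4$.

To prove (i), suppose that $1-F\le\delta_0$. Then $\delta\le\delta_0$. We can write $T=\Tr(W\sigma)$ for an operator $0\le W\le I$. A purification of $\sigma$ has the form $\sqrt F\,\ket\psi\ket e+\sqrt{1-F}\,\ket\chi$ with unit vectors $\ket e,\ket\chi$. Applying $\sqrt W$ and taking norms gives
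\begin{equation}
\sqrt T\ge\sqrt{FT_0}-\sqrt{1-F}\ge\sqrt{3t/4},
\end{equation}
provided $c_0$ is small enough.

To prove (ii), suppose that $\delta\le3\delta_0$ and $T\ge t/4$. For small $c_0$ we have $T_-\ge t/5$. Also
\begin{equation}
h_4(15\delta_0)=O\bigl(\delta_0\log\tfrac1{\delta_0}\bigr)=O\bigl(c_0\log\tfrac1{c_0}\bigr)\,t,
\end{equation}
so $nh_4(5\delta)\le bt/280$ for small $c_0$. By \eref{eqn-sandwich},
\begin{equation}
\bar E_D(\sigma)\ge\frac{bt}{35}-\frac{bt}{280}=\frac{\gamma b}{120L}.
\end{equation}
Any state with less entanglement must therefore have $\delta>3\delta_0$ or $T<t/4$, and is rejected. This proves the theorem.

It remains to justify the two remarks that follow Theorem~\ref{thm-main}. For pure $\rho$, the function $A\mapsto S(\rho_A)$ is nonnegative, symmetric under complementation, and submodular. The mean of any such function over all subsets is at least half its maximum \cite{FMV}. By strong subadditivity, its mean over subsets of size $a$ is concave in $a$. This mean is also symmetric about $n/2$, so it is largest at $a=b$. Hence $\bar E(\rho)\ge\frac12\max_AS(\rho_A)$.

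Next, exchanging a qubit of $A$ with a qubit of $B$ changes $J$ in \eref{eqn-J} by at most 2. Reveal the elements of $B$ one at a time and apply Azuma's inequality. The fraction of balanced cuts with $J<\EE J-y$ is at most $\exp(-y^2/8b)$. Our lower bound was proved for $\EE J$, so for constant $\gamma$ half of that bound holds for all but an exponentially small fraction of the cuts.

\section{Estimating Volume-Law Coefficients}

Here we prove Theorem~\ref{thm-volume}. The lower bound adapts the method of decoupling by measurement from Ref.~\cite{BH}. We need two standard facts about a block $K$ of $\ell$ qubits and an arbitrary system $A$.

First, if two states on $KA$ have trace distance at most $y$, then their conditional entropies $S(K|A)$ differ by at most $2y\ell+(1+y)h(y/(1+y))$ \cite{Winter}. This is at most $\ell\,w(y)$. The function $w$ is increasing and concave.

Second, measuring each qubit of $K$ in a random Pauli basis reduces the trace distance between two states on $KA$ by a factor of at most $3^\ell$. Indeed, the measurement is undone by the linear map that replaces an outcome $\ket{p_1}\cdots\ket{p_\ell}$ with $\bigotimes_i(3\ket{p_i}\bra{p_i}-I)$, and this operator has trace norm $3^\ell$.

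Let $K_j$ be the $j$th block in the order, and let $Y_j$ be its Pauli record. Define
\begin{equation}
\Phi'_v=\frac1{v\ell}\sum_{j\le v}\EE\,S(K_j|Y_{<j}),
\end{equation}
where the entropies refer to $\sigma$ and the average is over the order.

\textit{First step.} We show that $\abs{\Phi'_v-\Phi_v}\le\eta_v$. Fix the outcomes on the blocks before $K_j$, and compare the actual and ideal conditional states of $K_j$. (If those outcomes are impossible for $\rho$, take the ideal state to be $\ket{0\cdots0}$.) Generate their Pauli records one qubit at a time, coupling the two optimally at each step. By \eref{eqn-close}, the records differ with probability at most $\sum_k\EE\sqrt{\epsilon_x}$, where the sum runs over the $\ell$ positions in $K_j$. By the second fact, the trace distance between the two states is at most $3^\ell$ times this sum.

The mean of $\epsilon_x$ over positions in the first $v$ blocks is at most $5\delta m/v$. So the mean trace distance over $j\le v$ is at most $3^\ell\ell\sqrt{5\delta m/v}$. The claim follows from the first fact, with $A$ trivial, and the concavity of $w$.

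\textit{Second step.} Let $\bar S(u)$ be the mean entropy of $u$ random blocks of $\sigma$. By the chain rule and data processing,
\begin{equation}
\bar S(u)=\sum_{j\le u}\EE\,S(K_j|K_{<j})\le u\ell\,\Phi'_u.
\end{equation}
Since $e_F(u)\le\bar S(u)/(u\ell)$, this proves \eref{eqn-vol-up}.

\textit{Third step.} Let $A$ be the last $u$ blocks, which are disjoint from the first $v$. By the chain rule,
\begin{equation}
\sum_{j\le v}I(Y_j:A\,|\,Y_{<j})\le S(A)\le u\ell.
\end{equation}
Condition on a value of $Y_{<j}$. By Pinsker's inequality and the second fact, the state of $K_jA$ is within trace distance $3^\ell\sqrt{I(Y_j:A)}$ of the product of its marginals. For that product, the conditional entropy equals $S(K_j)$. The first fact and concavity therefore give
\begin{equation}
\label{eqn-decoupled}
\frac1{v\ell}\sum_{j\le v}\EE\,S(K_j|AY_{<j})\ge\Phi'_v-w\bigl(3^\ell\sqrt{\ell u/v}\bigr).
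\end{equation}

On the other hand, strong subadditivity gives
\begin{equation}
\begin{split}
\EE\,S(K_j|AY_{<j})&\le\EE\,S(K_j|A)\\
&=\bar S(u+1)-\bar S(u)\le\bar S(u)/u,
\end{split}
\end{equation}
where the last step uses the concavity of $\bar S$ and $\bar S(0)=0$. So $\bar S(u)/(u\ell)$ is at least the right-hand side of \eref{eqn-decoupled}. The hashing inequality gives $e_D(u)\ge[\bar S(u)-S(\sigma)]/(u\ell)$. Combining this with \eref{eqn-entropy} and the first step proves \eref{eqn-vol-low}.

\section{Lower Bound for Joint Measurements}

Let $n\ge8$ be even, and put $p=4\gamma\le1/2$. Let $\ket\chi$ be a product of $n/2$ singlets, which is orthogonal to $\ket{0\cdots0}$. Take
\begin{equation}
\ket\psi=\sqrt{1-p}\,\ket{0\cdots0}+\sqrt p\,\ket\chi.
\end{equation}

Consider a cut that separates $j\ge1$ singlets. The coefficient matrix of $\sqrt p\,\ket\chi$ has $2^j$ singular values equal to $\sqrt{p2^{-j}}$. Adding the product term is a perturbation of rank one. By interlacing, at least $2^j-2$ of these singular values remain. So the entanglement entropy is at least $p(1-2^{1-j})j\ge p(j-1)$. The last bound is trivially true for $j=0$.

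The mean of $j$ over balanced cuts is at least $n/4$. Therefore $\bar E(\rho)\ge pn/8=\gamma b$.

The product state $\ket{0\cdots0}$ has fidelity $1-p$ with the target, and $N$ copies of the two states have fidelity $(1-p)^N$. Telling them apart with error at most $1/3$ requires $(1-p)^N\le8/9$. Hence $N=\Omega(1/\gamma)$.

\section{Certifying the Capacity of a Channel}

Let $\sigma$ be the Choi state of $\calE$, with $n$ reference qubits listed before the $n$ output qubits. We use this order in every round, including for the measurement of the helpers, and choose $k\in\{1,\ldots,2n\}$ uniformly.

We claim that all reference qubits can be measured before any output qubit. This is immediate when the probe is an output qubit. When the probe is a reference qubit, only reference qubits precede it, and they are jointly maximally mixed with it. So $c=s=1/\sqrt2$. The two possible predictions in each check are then orthogonal. The basis for the probe thus does not depend on the helpers' outcomes, and the probe can be measured first.

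The reference qubits are maximally mixed for every $\calE$. Each of their outcomes is therefore a fair coin flip, however the bases are chosen. Obtaining outcomes $\ket{e_1},\ldots,\ket{e_n}$ leaves the output in the state that $\calE$ produces from the complex conjugate of $\ket{e_1}\cdots\ket{e_n}$. So we can draw these outcomes classically, prepare that product state, and apply $\calE$ once.

Equation~\eqref{eqn-entropy} holds for any fixed order, and here it reads $S(\sigma)\le2nh_4(5\delta)$. By the Araki--Lieb inequality, the output has entropy at least $n-S(\sigma)$. The coherent information of $\calE$ on the maximally mixed input is the output entropy minus $S(\sigma)$, so it is at least $n-2S(\sigma)$. The quantum capacity is at least the coherent information \cite{Devetak}, and \eref{eqn-capacity} follows.

\end{document}
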